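\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}_n}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\bP}{\bar\Phi}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Superconcentration of the critical value\\ of permutation tests of independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The critical value of a permutation test depends on the sample. We determine how much it varies when the test statistic is a centered permuted sum built from a bounded kernel. The statistic fluctuates at scale $n^{-1/2}$. We prove that its critical value at level $\alpha$ is sub-Gaussian at scale $\sqrt{\ln(1/\alpha)}/n$, for every sample size, level and distribution, and a limit theorem shows that this scale is optimal. The proof approximates each quantile of a permuted sum by a sublinear functional, up to a bounded error. Such functionals are then controlled by erasing points from the cycles of the permutation and applying Talagrand's inequality to the sample. As an application, in nondegenerate problems the permutation test is asymptotically at least as powerful as the test calibrated with the true marginals, at all levels $\alpha=e^{-o(n)}$.
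\end{abstract}

\section{Introduction and motivation}

A real matrix $(a_{i,j})_{1\le i,j\le n}$ and a uniform element $\Pi$ of the symmetric group $\Sn$ define the permuted sum $Z=\sum_i a_{i,\Pi(i)}$. We write $W=Z-\E Z$ and $\sigma^2=\Var W$. Hoeffding \cite{Hoe51} proved a central limit theorem for $W$, and Bolthausen \cite{Bol84} found its rate. The relative error of the normal approximation is studied in \cite{Fro22,LZ23}, up to about $n^{1/6}$ standard deviations. Exponential tail bounds are given in \cite{GI14,BDR15,Sam17,Pol23}. The version used here is \cite[Corollary 2.2]{Alb18}.

\begin{thm}[Albert, 2018]\label{thm:albert}
If $|a_{i,j}|\le1$ for all $i,j$, then for all $y>0$,
\[
\PP(|W|\ge y)\le 16e^{1/16}\exp\Big(-\frac{y^2}{256(\sigma^2+y)}\Big).
\]
\end{thm}

Albert applies her inequalities to a test of independence, in which $a_{i,j}=\varphi(X_i^1,X_j^2)$ is computed from a sample $\X$. The critical value $q_{1-\alpha}(\X)$ is a conditional quantile of $W/(n-1)$, and she singles out its randomness as a main obstacle in the study of the power. She therefore introduces its own $(1-\beta/2)$-quantile $q^\alpha_{1-\beta/2}$. For $|\varphi|\le1$ and $L=\ln(1/\alpha)$, her bound on this quantile has order $\sqrt{L/(\beta n)}+L/n$. Later non-asymptotic studies of permutation tests \cite{BKS21,KBW22,DDM25} also bound the critical value from above, up to a multiplicative factor. Such bounds do not say \emph{how random the critical value is}. The bounded differences inequality only gives fluctuations of order $n^{-1/2}$, as large as those of the test statistic.

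We show that the answer is $\sqrt{L\wedge n}/n$. No assumption is made on the distribution, on the variance or on the level.

\paragraph{}
The closest earlier results are the following. Hoeffding \cite{Hoe52} showed that, at a fixed level, a permutation test can be asymptotically equivalent to a test with a deterministic threshold. Bickel and van Zwet \cite{BvZ78} refined this by asymptotic expansions in the two-sample problem, under regularity conditions. At a fixed level, fluctuations of order $1/n$ can be extracted from \cite{Bol84}, with a constant polynomial in $1/\alpha$. Moderate deviation estimates improve this to $L/n$ in the range $L=O(n^{1/3})$. A comparison with the normal quantile cannot do better, because skewness moves the critical value by that amount. For resampled \emph{expectations}, Arlot, Blanchard and Roquain \cite{ABR10} obtained concentration at scale $1/n$ when the observations are Gaussian. For bounded observations, the self-bounding property of conditional Rademacher averages \cite{BLM13} corresponds to the scale $n^{-3/4}$.

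\paragraph{}
Besides Theorem \ref{thm:albert}, we use three known results. The first is the convex distance inequality for product measures \cite[Theorem 4.1.1]{Tal95}. Here $|\cdot|_2$ is the Euclidean norm.

\begin{thm}[Talagrand, 1995]\label{thm:tal}
Let $F,F'$ be measurable subsets of a product of $n$ probability spaces, and let $y\ge0$. Suppose that for every $x\in F$ and every finitely supported random element $x'$ of $F'$, the vector $p=(\PP(x_i'\ne x_i))_{i\le n}$ satisfies $|p|_2\ge y$. Then $\PP(F)\PP(F')\le e^{-y^2/4}$.
\end{thm}

The second follows by Herbst's argument from the modified logarithmic Sobolev inequality for random transpositions, in the form of \cite[Proposition 1.6]{SS19}.

\begin{thm}\label{thm:mlsi}
Let $U:\Sn\to\mathbb R$ be centered, with $\frac1n\sum_{u,v=1}^n\big(U(\pi\circ(u\,v))-U(\pi)\big)^2\le b^2$ for all $\pi$. Then $\E e^{\theta U(\Pi)}\le e^{b^2\theta^2/2}$ for all real $\theta$.
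\end{thm}

The third is \cite[Theorem 3.6.1]{Bar16}.

\begin{thm}[Barvinok, 2016]\label{thm:barv}
A complex square matrix whose entries all lie within distance $1/2$ of $1$ has a nonzero permanent.
\end{thm}

Section \ref{sec:sums} states two results on permuted sums, one on their quantiles and one on their dependence on a random sample. Section \ref{sec:test} contains the results on the critical value and on the power. Proofs are in Section \ref{sec:proofs}, except for a correlation estimate, which is in Appendix \ref{sec:app}.

\section{Quantiles and superconcentration for permuted sums}\label{sec:sums}

Throughout, $n\ge2$, $|a_{i,j}|\le1$ and $0<\alpha\le1/2$. The letters $C,c$ denote universal positive constants that may change from line to line. Let $\Phi$ be the standard normal distribution function and $\bP=1-\Phi$. Put
\[
L=\ln(1/\alpha),\qquad z=z_\alpha=\bP^{-1}(\alpha),\qquad Q_\alpha=\min\{y:\ \PP(W>y)\le\alpha\}.
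\]
The usual bounds on $\bP$ give $0\le L-z^2/2\le C\ln(2+L)$.

\subsection{Approximation of quantiles by sublinear functionals}

A quantile is not a convex function of the matrix. We compare it with two functionals that are, namely the entropic value at risk \cite{AJ12} and the expected shortfall \cite{RU00}:
\[
R_k(Y)=\inf_{\theta>0}\frac{\ln\E e^{\theta Y}+k}{\theta},\qquad
S_\alpha(Y)=\inf_{y\in\mathbb R}\Big\{y+\frac{\E(Y-y)_+}{\alpha}\Big\}.
\]
Both are positively homogeneous and subadditive, and $Q_\alpha\le S_\alpha(W)\le R_L(W)$; see \cite{AJ12}. The quantity $R_L(W)$ is the Chernoff bound for $Q_\alpha$. Replacing $L$ by $z^2/2$ makes it accurate up to a constant in a wide range.

\begin{thm}\label{thm:quant}
There is a universal $c_0>0$ such that the following holds.
\begin{enumerate}
\item[(i)] If $L\le c_0\sigma^2$, then $|Q_\alpha-R_{z^2/2}(W)|\le C$.
\item[(ii)] If $L>c_0\sigma^2$, then $|Q_\alpha-S_\alpha(W)|\le C$.
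\item[(iii)] In both cases, $|Q_\alpha-\sigma z|\le CL$ and
\[
\big|Q_\alpha-\min\{R_{z^2/2}(W),S_\alpha(W)\}\big|\le C\ln(2+L).
\]
\end{enumerate}
\end{thm}

\emph{Comment:} Part (i) is a uniform version of the signed-root saddlepoint approximation. Saddlepoint methods for one- and two-sample permutation tests go back to Robinson \cite{Rob82}, and for binomial laws an explicit inequality of this kind is proved in \cite{ZS13}. Deriving normal approximation from a zero-free region is also an established idea; see for instance \cite{MS19}.

\subsection{Superconcentration of sublinear functionals}

Let $\X=(X_1,\dots,X_n)$ consist of independent pairs $X_i=(X_i^1,X_i^2)$, not necessarily identically distributed. The two coordinates of a pair may be dependent. Let $\varphi$ be measurable with $|\varphi|\le1$, and take $a_{i,j}=\varphi(X_i^1,X_j^2)$. The permutation $\Pi$ is independent of $\X$. The quantities $\sigma$, $Q_\alpha$, $R_k(W)$, $S_\alpha(W)$ and the centering of $W$ are all computed conditionally on $\X$.

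A functional $\rho$ on the centered functions on $\Sn$ is called \emph{$K$-admissible} if
\begin{itemize}
\item it is positively homogeneous and subadditive;
\item $\rho(\E[Y|\mathcal F])\le\rho(Y)$ for every $\sigma$-field $\mathcal F$ on $\Sn$;
\item $\rho(Y)\le K$ whenever $\E e^{\theta Y}\le e^{\theta^2/2}$ for all real $\theta$.
\end{itemize}
The standard deviation, $R_k$ and $S_\alpha$ are admissible, with $K=1$, $\sqrt{2k}$ and $\sqrt{2L}$ respectively. In each case the second property is Jensen's inequality.

\begin{thm}\label{thm:super}
Let $\rho$ be $K$-admissible, and let $m$ be a median of the random variable $\rho(W)$. For all $y>0$,
\[
\PP\big(|\rho(W)-m|>36Ky\big)\le4e^{-y^2/4}.
\]
\end{thm}

\emph{Comments:} The bound does not involve $n$, although $\rho(W)$ is typically of order $K\sqrt n$. Centering is essential, since $\E[Z|\X]$ typically fluctuates at scale $\sqrt n$. The same proof covers the expected shortfall of the maximum of $M$ centered sums, with $K=\sqrt{2\ln(M/\alpha)}$. We do not treat quantiles of such maxima.

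\section{Application to independence testing}\label{sec:test}

\subsection{Statistical motivation}

The test of \cite[Section 3]{Alb18} rejects independence when
\[
T(\X)=\frac1{n-1}\Big(\sum_{i}\varphi(X_i^1,X_i^2)-\frac1n\sum_{i,j}\varphi(X_i^1,X_j^2)\Big)
\quad\text{exceeds}\quad q_{1-\alpha}(\X)=\frac{Q_\alpha}{n-1}.
\]
Small levels matter because aggregating many kernels divides $\alpha$ among them. We keep the normalization $|\varphi|\le1$; other bounded kernels are handled by scaling.

When the $X_i$ have a common law $P$ with marginals $P^1,P^2$, let
\[
\varphi_0(x,y)=\varphi(x,y)-\int\varphi(x,\cdot)\,dP^2-\int\varphi(\cdot,y)\,dP^1+\int\varphi\,d(P^1\otimes P^2),
\]
and put $v_\perp=\int\varphi_0^2\,d(P^1\otimes P^2)$ and $v_P=\Var_P(\varphi_0)$. We write $\E_P$ and $\E_\perp$ for expectations over samples from $P$ and from $P^1\otimes P^2$.

\subsection{A sharp control of the fluctuations of the critical value}

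The following is our main result.

\begin{thm}\label{thm:main}
For independent $X_1,\dots,X_n$, every $\alpha\in(0,1/2]$ and every $x>0$,
\[
\PP\Big(\big|q_{1-\alpha}(\X)-\E q_{1-\alpha}(\X)\big|>\frac{C\sqrt{(L\wedge n)\,x}}{n}\Big)\le2e^{-x}.
\]
\end{thm}

Taking the $X_i^1$ to be deterministic labels covers two-sample tests as well. From now on the sample is i.i.d. The next statement shows that the scale in Theorem \ref{thm:main} is attained, and identifies the limit law.

\begin{prop}\label{prop:clt}
Fix $P$ and $\varphi$ with $v_\perp>0$, and set
\[
\tau^2=\frac1{4v_\perp}\Var_P\Big(\int\varphi_0^2(X_1^1,\cdot)\,dP^2+\int\varphi_0^2(\cdot,X_1^2)\,dP^1\Big).
\]
If $\alpha=\alpha_n\to0$ and $L=o(n)$, then
\[
\frac n{z_\alpha}\big(q_{1-\alpha}(\X)-\E_Pq_{1-\alpha}(\X)\big)\longrightarrow\mathcal N(0,\tau^2)\quad\text{in distribution}.
\]
Moreover, $\Var q_{1-\alpha}(\X)\ge\tau^2L/n^2$ whenever $C'\le L\le c'n$, where $C',c'>0$ depend on $P$ and $\varphi$.
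\end{prop}

For example, $\tau>0$ when $\varphi(x,y)=xy$ and the coordinates are independent Bernoulli variables with parameter $1/4$. At levels $e^{-c'n}$, the critical value then fluctuates on the same scale as the statistic.

\subsection{Location of the critical value and the second kind error rate}

Let $q^0_{1-\alpha}$ be the $(1-\alpha)$-quantile of $T(\X)$ under $P^1\otimes P^2$. The \emph{oracle test} rejects when $T(\X)>q^0_{1-\alpha}$; it requires the true marginals.

\begin{thm}\label{thm:loc}
One always has
\begin{equation}\label{eq:loc1}
\big|\E_Pq_{1-\alpha}(\X)-z\sqrt{v_\perp/n}\big|\le CL/n .
\end{equation}
There is a universal $c_1>0$ such that, if $L\le c_1nv_\perp$, then
\begin{gather}
\big|\E_Pq_{1-\alpha}(\X)-\E_\perp q_{1-\alpha}(\X)\big|\le\frac Cn\Big(1+\frac L{\sqrt{nv_\perp}}\Big),\label{eq:loc2}\\
-\frac{C\sqrt L}n\le q^0_{1-\alpha}-\E_\perp q_{1-\alpha}(\X)\le\frac{C\sqrt L}n\Big(1+\frac L{\sqrt{nv_\perp}}\Big).\label{eq:loc3}
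\end{gather}
\end{thm}

\emph{Comment:} The right side of \eqref{eq:loc2} is at most $C\sqrt L/n$. Thus the dependence in the data moves the critical value by no more than the scale of Theorem \ref{thm:main}. Some restriction on $L$ is necessary for this. Let $X_i^1=X_i^2$ have no atoms and $\varphi(x,y)=\mathbf 1_{x=y}$. Then $Q_\alpha=0$ under $P^1\otimes P^2$. Under $P$, the sum $Z$ counts fixed points, so $Q_\alpha$ has order $L/\ln L$ for large $L$ and $n\to\infty$.

\begin{coro}\label{cor}
For all $\beta\in(0,1)$,
\begin{equation}\label{eq:qq}
\Big|q^\alpha_{1-\beta/2}-z\sqrt{v_\perp/n}\Big|\le\frac Cn\Big(L+\sqrt{L\ln(4/\beta)}\Big).
\end{equation}
Now let $P$, $\varphi$ and $\alpha$ depend on $n$, with $L=o(nv_P)$. The following statements hold with probability tending to one under $P$.
\begin{enumerate}
\item[(i)] The permutation test agrees with the test whose threshold is $\E_Pq_{1-\alpha}(\X)$.
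\item[(ii)] If also $L=o(nv_\perp)$, it rejects whenever the oracle test does.
\item[(iii)] If in addition $L^3=o(n^2v_Pv_\perp)$, it agrees with the oracle test.
\end{enumerate}
\end{coro}

In contrast with \cite[Proposition 3.1]{Alb18}, the bound \eqref{eq:qq} is two-sided, and its leading term has the exact constant and does not involve $\beta$. By (ii), when both variances are bounded below, permutation calibration increases the second kind error rate by at most $o(1)$ at every level $\alpha=e^{-o(n)}$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:quant}}

The matrix is fixed here. Let $\Lambda(\theta)=\ln\E e^{\theta W}$.

\paragraph{First step: analytic continuation.}
For complex $\zeta$, we have $\E e^{\zeta W}=e^{-\zeta\E Z}\per(e^{\zeta a_{i,j}})/n!$. By Theorem \ref{thm:barv}, $\Lambda$ extends holomorphically to a neighborhood of the disc $|\zeta|\le2^{-10}$. Theorem \ref{thm:albert} gives $\PP(|W|\ge y)\le18e^{-y/512}$ for $y\ge\sigma^2$. Hence $\E e^{|W|/1024}\le e^{\sigma^2/1024}+18$, and $\operatorname{Re}\Lambda\le C(\sigma^2\vee1)$ on that disc. Since $\Lambda(0)=0$, the Borel--Carath\'eodory and Cauchy inequalities provide a universal $r\in(0,2^{-12}]$ such that
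\begin{equation}\label{eq:third}
|\Lambda'''(\zeta)|\le\frac{\sigma^2\vee1}{8r}\qquad\text{for }|\zeta|\le2r.
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
0\le\Lambda(\theta)\le\theta^2(\sigma^2\vee1)\qquad\text{for }\theta\in[-r,r].
\end{equation}

\paragraph{Second step: the signed root.}
Assume $\sigma\ge1$. For $\theta\in[-r,r]$, define
\[
h(\theta)=\Big(2\int_0^1u\Lambda''(u\theta)\,du\Big)^{1/2},\qquad w=\theta h(\theta),
\]
so that $w^2/2=\theta\Lambda'(\theta)-\Lambda(\theta)$. By \eqref{eq:third}, $|\Lambda''(\theta)-\sigma^2|\le\sigma^2|\theta|/(8r)$. Therefore $h(0)=\sigma$, $\sigma/2\le h\le2\sigma$ and $|h'|\le C\sigma$. Also $dw/d\theta=\Lambda''/h\ge c\sigma$. We may thus define $\theta(w)$ and $t(w)=\Lambda'(\theta(w))$ for $|w|\le r\sigma/2$, and
\begin{equation}\label{eq:t}
t(0)=0,\qquad t'(0)=\sigma,\qquad t'(w)=h(\theta(w))\in[\sigma/2,2\sigma],\qquad|t''(w)|\le C.
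\end{equation}
For $w>0$, the derivative of $\theta\mapsto(\Lambda(\theta)+w^2/2)/\theta$ has the sign of the increasing function $\theta\Lambda'(\theta)-\Lambda(\theta)-w^2/2$. The minimum over $\theta>0$ is therefore attained at $\theta(w)=w/t'(w)$, and
\begin{equation}\label{eq:tR}
t(w)=R_{w^2/2}(W).
\end{equation}
This also holds at $w=0$.

\begin{lm}\label{lm:root}
There are universal $A>0$ and $\kappa\in(0,r/2]$ such that, if $\sigma\ge1/\kappa$ and $|w|\le\kappa\sigma$,
\[
\bP(w+A/\sigma)<\PP(W>t(w))<\bP(w-A/\sigma).
\]
\end{lm}

\begin{proof}
Let $w\ge0$, $\theta=\theta(w)$ and $s^2=\Lambda''(\theta)$. Denote by $\E_\theta$ the expectation under the density $e^{\theta W-\Lambda(\theta)}$, and let $Y=(W-t(w))/s$. By Taylor's formula and \eqref{eq:third}, for $|u|\le rs$,
\[
\E_\theta e^{iuY}=e^{-u^2/2+\eta},\qquad|\eta|\le\frac{|u|^3}{36rs}\le\frac{u^2}{36}.
\]
This differs from $e^{-u^2/2}$ by at most $C|u|^3e^{-u^2/4}/\sigma$. By Esseen's smoothing inequality, the tilted distribution function of $Y$ is within $C/\sigma$ of $\Phi$.

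Put $M(y)=\int_0^\infty e^{-yu}\Phi'(u)\,du=e^{y^2/2}\bP(y)$. The function $u\mapsto e^{-\theta su}\mathbf 1_{u>0}$ has total variation at most $2$, so
\[
\PP(W>t(w))=e^{-w^2/2}\,\E_\theta\big[e^{-\theta sY}\mathbf 1_{Y>0}\big]=e^{-w^2/2}\big(M(\theta s)+O(1/\sigma)\big).
\]
Both $\theta s$ and $w$ are at least $\theta\sigma/2$, and they differ by at most $C\theta^2\sigma$. Since $|M'(y)|\le y^{-2}$ for $y>0$, we get $|M(\theta s)-M(w)|\le C/\sigma$. Hence, for a universal $A$,
\[
|\PP(W>t(w))-\bP(w)|\le\frac{A}{2\sigma}\Phi'(w).
\]
The same argument applies to $\PP(W\ge t(w))$. Using this version for $-W$ extends the last display to $w<0$. Finally, with $\delta=A/\sigma$ and $\kappa$ small enough,
\[
|\bP(w\pm\delta)-\bP(w)|\ge\delta\,\Phi'(w)e^{-|w|\delta-\delta^2/2}>\delta\,\Phi'(w)/2.\qedhere
\]
\end{proof}

\paragraph{Third step: the case $L\le c_0\sigma^2$.}
Recall that $L\ge\ln2$ and $z^2\le2L$. If $c_0$ is small enough, then $\sigma\ge1/\kappa$ and $z+A/\sigma\le\kappa\sigma$. Lemma \ref{lm:root} gives
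\[
t(z-A/\sigma)<Q_\alpha\le t(z+A/\sigma).
\]
Thus $|Q_\alpha-t(z)|\le2A$, which is (i). Part (iii) follows in this case from $S_\alpha(W)\ge Q_\alpha$ and from $|t(z)-\sigma z|\le Cz^2$.

\paragraph{Fourth step: the case $L>c_0\sigma^2$.}
We first prove that, for all real $y$,
\begin{equation}\label{eq:stein}
\E[W(W-y)_+]\le\sigma^2\,\PP(W>y-12).
\end{equation}
The argument is the one behind the bounded zero bias coupling used in \cite{GI14}. Let $u,v$ be independent uniform indices and $W'=W(\Pi\circ(u\,v))$. The pair $(W,W')$ is exchangeable, $|W-W'|\le4$, and $\E[W-W'|\Pi]=2W/n$. Hence, for every $f$,
\begin{equation}\label{eq:pair}
\E[Wf(W)]=\frac n4\,\E\big[(W-W')(f(W)-f(W'))\big].
\end{equation}
For $f=(\cdot-y)_+$, the right side is at most $\frac n4\E[(W-W')^2\mathbf 1_{W>y-4}]$. Condition on $(u,v,\Pi(u),\Pi(v))$, which determines $W-W'$. A permutation with the conditional law can be obtained from a uniform one by two transpositions. The conditional probability of $\{W>y-4\}$ is therefore at most $\PP(W>y-12)$. Since \eqref{eq:pair} also gives $\frac n4\E(W-W')^2=\sigma^2$, we obtain \eqref{eq:stein}.

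Next, $Q_\alpha\ge c\sigma^2-C$. For bounded $\sigma$, this follows from Chebyshev's inequality, which gives $Q_\alpha\ge-\sqrt2\sigma$. For large $\sigma$, put $\alpha_0=e^{-c_0\sigma^2}>\alpha$. The third step gives $Q_\alpha\ge Q_{\alpha_0}\ge\sigma z_{\alpha_0}/2-2A$, and $z_{\alpha_0}\ge c\sigma$.

We can thus choose $y=Q_\alpha+C$ with $C\ge12$ and $y>c\sigma^2$. By \eqref{eq:stein}, $y\,\E(W-y)_+\le\sigma^2\alpha$. Hence $S_\alpha(W)\le y+\sigma^2/y\le Q_\alpha+C$, which proves (ii).

In the present case, Theorem \ref{thm:albert} and the bound $Q_\alpha\ge-\sqrt2\sigma$ give $|Q_\alpha|\le CL$. Also $\sigma z\le CL$, so the first half of (iii) holds. Put $k=z^2/2\le L$. Since $\Lambda\ge0$,
\[
R_k(W)\ge\frac kLR_L(W)\ge\frac kLQ_\alpha\ge Q_\alpha-C(L-k)\ge Q_\alpha-C\ln(2+L).
\]
With (ii), this proves the second half. \qed

\subsection{Proof of Theorem \ref{thm:super}}

For $I\subset\{1,\dots,n\}$ and $\pi\in\Sn$, let $\pi_I$ be the permutation of $I$ obtained by erasing the other points from the cycles of $\pi$. Thus $\pi_I(i)$ is the first term of $\pi(i),\pi^2(i),\dots$ that lies in $I$. This is the projection used in the Chinese restaurant process \cite{Pit06}. Define
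\[
W_I(\pi)=\sum_{i\in I}a_{i,\pi_I(i)}-\frac1{|I|}\sum_{i,j\in I}a_{i,j},\qquad W_\emptyset=0.
\]
This function involves only the observations indexed by $I$.

\begin{lm}\label{lm:erase}
The permutation $\Pi_I$ is uniform, and $\E[W|\Pi_I]=\frac{|I|}nW_I$. Replacing $\pi$ by $\pi\circ(u\,v)$ changes $W_I$ by at most $4$. If $u,v,\pi(u),\pi(v)$ all lie in $I$, this replacement does not change $W-W_I$.
\end{lm}

\begin{proof}
Suppose that $|I|=n-1$. Each permutation of $I$ has $n$ preimages: the missing point is either inserted after an element of $I$ or made a fixed point. So $\Pi_I$ is uniform. Moreover, $\PP(\Pi(i)=j|\Pi_I)$ equals $\frac{n-1}n\mathbf 1_{\Pi_I(i)=j}$ for $(i,j)\in I^2$, and $1/n$ for all other pairs. This gives the formula. The general case follows by erasing points one at a time.

For $i\in I$, consider the string $i,\pi(i),\dots$, stopped just before it returns to $I$. These strings are disjoint, and $\pi_I(i)$ is determined by the values of $\pi$ on its string. Changing $\pi$ at $u$ and $v$ therefore changes at most two values of $\pi_I$. If $u,v,\pi(u),\pi(v)\in I$, the changes to $\pi_I$ and to $\pi$ are the same.
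\end{proof}

\paragraph{First step: comparison of two samples.}
Write $W^x$ for the centered sum built from a sample $x$, and $g(x)=\rho(W^x)$. Fix $x$, and let $x'$ be a finitely supported random sample, with expectation denoted by $\E'$. Let $I=\{i:x_i'=x_i\}$ and $p_i=\PP'(i\notin I)$. We claim that
\begin{equation}\label{eq:lip}
g(x)\le\E'g(x')+36K|p|_2 .
\end{equation}
Define the centered function
\[
U=W^x-\E'\Big[\frac{|I|}nW^x_I\Big]=\E'\big[W^x-W^x_I\big]+\E'\Big[\Big(1-\frac{|I|}n\Big)W_I^x\Big].
\]
For each value of $x'$ we have $W_I^x=W_I^{x'}$. By Lemma \ref{lm:erase}, $\frac{|I|}nW_I^x$ is then a conditional expectation of $W^{x'}$. The first two properties of $\rho$ give
\[
g(x)\le\E'\rho\Big(\frac{|I|}nW_I^x\Big)+\rho(U)\le\E'g(x')+\rho(U).
\]
Let $\bar p=\frac1n\sum_ip_i$. By Lemma \ref{lm:erase} again,
\[
|U(\pi\circ(u\,v))-U(\pi)|\le8\big(p_u+p_v+p_{\pi(u)}+p_{\pi(v)}\big)+4\bar p.
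\]
By Minkowski's inequality and $n\bar p^2\le|p|_2^2$, Theorem \ref{thm:mlsi} applies with $b=36|p|_2$. Hence $\rho(U)\le36K|p|_2$, and \eqref{eq:lip} follows.

\paragraph{Second step: Talagrand's inequality.}
By \eqref{eq:lip}, Theorem \ref{thm:tal} applies to $F=\{g>m+36Ky\}$ and $F'=\{g\le m\}$. It also applies to $F=\{g\ge m\}$ and $F'=\{g<m-36Ky\}$. Each of the two tails therefore has probability at most $2e^{-y^2/4}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $m$ be the smaller of the medians of $R_{z^2/2}(W)$ and $S_\alpha(W)$. Both functionals are $\sqrt{2L}$-admissible. Theorems \ref{thm:quant}(iii) and \ref{thm:super} give
\[
\PP\big(|Q_\alpha-m|>C\ln(2+L)+36\sqrt{2L}\,y\big)\le8e^{-y^2/4}.
\]
Since $\ln(2+L)\le C\sqrt L$, integration yields $|\E Q_\alpha-m|\le C\sqrt L$. The theorem follows with $L$ in place of $L\wedge n$, the case $x\le\ln2$ being trivial.

Changing one observation changes $W$, and hence $Q_\alpha$, by at most $8$. The bounded differences inequality gives the statement with $n$ in place of $L\wedge n$. \qed

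\subsection{Preliminary estimates for i.i.d. samples}\label{sec:prelim}

Put $\bs=\sqrt{nv_\perp}$. By \eqref{eq:pair},
\begin{equation}\label{eq:var}
\sigma^2=\frac1{4n^2(n-1)}\sum_{u,v,j,l}(a_{u,j}+a_{v,l}-a_{u,l}-a_{v,j})^2.
\end{equation}
A term with four distinct indices has expectation $4v_\perp$, and there are $O(n^3)$ other terms. Thus $\E\sigma^2=\bs^2+O(1)$. Theorem \ref{thm:super} gives $\Var\sigma\le C$, so $|\E\sigma-\bs|\le C$ and
\begin{equation}\label{eq:sigma}
\PP(|\sigma-\bs|>y)\le Ce^{-cy^2}\qquad\text{for }y>0.
\end{equation}

Suppose now that $L\le c_1\bs^2$, where $c_1\le1$ is small. In particular $\bs$ is large. Let
\[
\cE=\{|\sigma-\bs|\le\bs/2\},\qquad G(\theta)=\frac{\Lambda(\theta)+z^2/2}{\theta}.
\]
Then $\PP(\cE^c)\le Ce^{-c\bs^2}\le1/2$ and $\E[(\sigma^2+\bs^2)^2\mathbf 1_{\cE^c}]\le C$. On $\cE$ we have $L\le c_0\sigma^2$, $\sigma\ge1/\kappa$ and $2z\le\kappa\sigma$.

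We use \eqref{eq:tR} to define $t(w)$ for all $w\ge0$ and all samples. By Theorem \ref{thm:super}, $t(w)-\E t(w)$ is sub-Gaussian at scale $Cw$. Both $|Q_\alpha|$ and $t(z)$ are at most $C(\sigma^2+\bs^2)$, by Theorem \ref{thm:quant}(iii) and by $0\le t(z)\le G(r)$ with \eqref{eq:crude}. Using Theorem \ref{thm:quant}(i) on $\cE$, we get
\begin{equation}\label{eq:Qt}
\E\big(Q_\alpha-t(z)\big)^2\le C.
\end{equation}
All these estimates hold under $P$ and under $P^1\otimes P^2$, with the same $\bs$.

\subsection{Proof of Proposition \ref{prop:clt}}

In this proof, constants may depend on $P$ and $\varphi$, and $\bs$ has order $\sqrt n$. We first show that, for $z\ge1$ and $L\le c_1\bs^2$,
\begin{equation}\label{eq:lin}
\Var(Q_\alpha-z\sigma)\le C(1+L^2/n).
\end{equation}

Let two matrices $a,\tilde a$ differ in a single row or a single column, and let $|\zeta|\le2r$. The function
\[
s\mapsto\per\big((1-s)e^{\zeta a_{i,j}}+se^{\zeta\tilde a_{i,j}}\big)
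\]
is affine. By Theorem \ref{thm:barv}, it has no complex zero with $|s|\le2$. The ratio of its values at $1$ and $0$ is therefore within $1/2$ of $1$.

Now take two samples that differ in one observation, and mark the second with tildes. Changing first a row and then a column shows that $|\tilde\Lambda-\Lambda|\le C$ on $|\zeta|\le2r$. By Cauchy's inequalities, $b=\tilde\sigma^2-\sigma^2$ is bounded and
\[
\tilde G(\theta)-G(\theta)=b\theta/2+O(\theta^2)\qquad\text{for }0<\theta\le r.
\]
The difference $\tilde t(z)-t(z)$ lies between the values of $\tilde G-G$ at the minimizers of $G$ and $\tilde G$. If both samples are in $\cE$, then by \eqref{eq:t} both minimizers equal $2z/(\sigma+\tilde\sigma)+O(L/n)$. Hence
\[
\tilde t(z)-t(z)=z(\tilde\sigma-\sigma)+O(L/n).
\]
The variables $t(z)$ and $z\sigma$ are always $O(n)$, and $\PP(\cE^c)\le Ce^{-cn}$. The Efron--Stein inequality and \eqref{eq:Qt} now give \eqref{eq:lin}.

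By \eqref{eq:var}, $\sigma^2/n$ is within $O(1/n)$ of a bounded $U$-statistic of order four with mean $v_\perp$. Replacing $\varphi$ by $\varphi_0$ leaves \eqref{eq:var} unchanged, and the cross terms then vanish when we condition on a single observation. The H\'ajek projection is therefore
\[
\frac1n\sum_i\Big(\int\varphi_0^2(X_i^1,\cdot)\,dP^2+\int\varphi_0^2(\cdot,X_i^2)\,dP^1-2v_\perp\Big).
\]
The central limit theorem for $U$-statistics and the delta method show that $\sigma-\bs$ converges in distribution to $\mathcal N(0,\tau^2)$. By \eqref{eq:sigma}, its moments converge too. Since $z^2\sim2L$ as $L\to\infty$, both assertions follow from \eqref{eq:lin}. \qed

\subsection{Proof of Theorem \ref{thm:loc}}

Inequality \eqref{eq:loc1} follows from $|Q_\alpha-\sigma z|\le CL$ and $|\E\sigma-\bs|\le C$. For the rest we use the notation of Section \ref{sec:prelim}. By \eqref{eq:Qt}, we may replace $\E Q_\alpha$ by $\E t(z)$.

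\paragraph{First step: proof of \eqref{eq:loc2}.}
If $z<1$, then $L$ is bounded and \eqref{eq:loc1} suffices. Let $z\ge1$. We show that, under either of the two laws, some deterministic $\tilde\theta\in(0,r]$ satisfies
\begin{equation}\label{eq:det}
\E G(\tilde\theta)\le\E t(z)+C(1+L/\bs).
\end{equation}
Take an independent copy of the sample, marked with tildes, and set
\[
D=|t(z)-\tilde t(z)|+|t(z+\sqrt z)-\tilde t(z+\sqrt z)|.
\]
Theorem \ref{thm:super} gives $\E D^2\le Cz^2$. Since $\PP(\cE)\ge1/2$, we can fix a value of the copy, lying in $\cE$, for which the expectation of $D^2$ over the first sample is at most $Cz^2$. Let $\tilde\theta=z/\tilde t'(z)$.

On $\cE$, the minimizer of $G$ is $\theta=z/t'(z)$. Both $\theta$ and $\tilde\theta$ have order $z/\bs$. By Taylor's formula and \eqref{eq:t},
\[
|\theta-\tilde\theta|\le\frac{Cz}{\bs^2}\,|t'(z)-\tilde t'(z)|\le\frac{Cz}{\bs^2}\Big(\frac D{\sqrt z}+\sqrt z\Big).
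\]
For $u$ between $\theta$ and $\tilde\theta$, we have $G'(u)=u^{-2}\int_\theta^us\Lambda''(s)\,ds$, so $|G'(u)|\le C\bs^3|u-\theta|/z$. Consequently, on $\cE$,
\[
G(\tilde\theta)-t(z)\le C(D^2+z^2)/\bs .
\]
Outside $\cE$, \eqref{eq:crude} gives $G(\tilde\theta)\le C(\sigma^2+\bs^2)$. This proves \eqref{eq:det}.

Choose $\tilde\theta$ for the law $P$. By Lemma \ref{lm:swap},
\[
\E_\perp t(z)\le\E_\perp G(\tilde\theta)\le\E_PG(\tilde\theta)+10\le\E_Pt(z)+C(1+L/\bs).
\]
Exchanging the two laws gives \eqref{eq:loc2}.

\paragraph{Second step: proof of \eqref{eq:loc3}.}
We work under $P^1\otimes P^2$, where $(n-1)T(\X)$ has the unconditional law of $W$. Let $m=\E t(z)$ and $\xi=t(z)-m$. Then $\E\xi^2\le CL$ and
\[
\ln\E e^{s|\xi|}\le C(s\sqrt L+s^2L)\qquad\text{for }s\ge0.
\]
Put $\varepsilon=\kappa/32$ and $\cE'=\cE\cap\{|\xi|\le\varepsilon\bs^2\}$. If $c_1$ is small enough,
\begin{equation}\label{eq:bad}
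1-\PP(\cE')\le Ce^{-c\bs^2}\le\alpha/(2\bs).
\end{equation}

Let $0\le u\le\varepsilon\bs^2$. On $\cE'$, the derivative $t'$ lies in $[\bs/4,3\bs]$. The equations $t(w)=m\pm u$ therefore have solutions with $|w-z|\le8\varepsilon\bs$, hence with $|w|\le\kappa\sigma$. With $\Delta=(u/3-4|\xi|-2A)/\bs$, Lemma \ref{lm:root} gives, on $\cE'$,
\[
\PP(W>m+u\,|\,\X)\le\bP(z+\Delta),\qquad\PP(W>m-u\,|\,\X)\ge\bP(z-\Delta).
\]
The second derivative of $\ln\bP$ lies in $[-1,0]$, and $\lambda=-(\ln\bP)'(z)$ lies between $c\sqrt L$ and $C\sqrt L$. Below, $B$ is a large universal constant, and $c_1$ is then chosen small enough in terms of $B$.

Take $u=B(\sqrt L+L^{3/2}/\bs)$. Then
\[
\E\bP(z+\Delta)\le\alpha\,\E e^{-\lambda\Delta}\le\alpha\exp\Big(-\frac\lambda\bs\Big[\frac u3-C\sqrt L-\frac{CL^{3/2}}\bs\Big]\Big)\le\alpha e^{-1/\bs}.
\]
With \eqref{eq:bad}, this gives $\PP(W>m+u)\le\alpha$, and so $(n-1)q^0_{1-\alpha}\le m+u$.

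Take instead $u=B\sqrt L$. By Jensen's inequality,
\[
\E\bP(z-\Delta)\ge\alpha\exp\Big(\lambda\E\Delta-\frac{\E\Delta^2}2\Big)\ge\alpha\exp\Big(\frac{cBL}\bs-\frac{CB^2L}{\bs^2}\Big)\ge\alpha e^{1/\bs}.
\]
With \eqref{eq:bad}, this gives $\PP(W>m-u)>\alpha$, and so $(n-1)q^0_{1-\alpha}\ge m-u$. \qed

\subsection{Proof of Corollary \ref{cor}}

For \eqref{eq:qq}, combine \eqref{eq:loc1} with Theorem \ref{thm:main} at $x=\ln(4/\beta)$.

Next, write
\[
(n-1)T(\X)=\sum_i\varphi_0(X_i^1,X_i^2)-\frac1n\sum_{i,j}\varphi_0(X_i^1,X_j^2).
\]
The last term is bounded in $L^2$, because two off-diagonal summands are orthogonal unless they involve the same two indices. The first sum has bounded i.i.d. terms and variance $nv_P\to\infty$. By the central limit theorem, the probability that $(n-1)T(\X)$ lies in a deterministic interval of length $o(\sqrt{nv_P})$ tends to zero.

By Theorem \ref{thm:main}, $Q_\alpha-\E_PQ_\alpha=O(\sqrt L)$ in probability, which proves (i). By \eqref{eq:loc2} and \eqref{eq:loc3},
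\[
-C\sqrt L\le(n-1)q^0_{1-\alpha}-\E_PQ_\alpha\le C\big(\sqrt L+L^{3/2}/\bs\big).
\]
The left inequality gives (ii), and the two together give (iii). \qed

\appendix
\section{The effect of dependence on the conditional Laplace transform}\label{sec:app}

\begin{lm}\label{lm:swap}
For $0\le\theta\le1/8$, one has $|\E_P\Lambda(\theta)-\E_\perp\Lambda(\theta)|\le10\,\theta$.
\end{lm}

\subsection{Decay of correlations}

Let $\mu_a$ be the probability measure on $\Sn$ proportional to $\exp(\theta\sum_ia_{i,\pi(i)})$. A transposition changes this weight by a factor of at most $e^{4\theta}\le2$. Hence $\mu_a(\pi(i)=j)\le2/n$.

By a \emph{line} we mean a row or a column. A \emph{variable} of row $i$ is a function of $\pi(i)$ with values in $[-1,1]$. A variable of column $j$ is such a function of $\pi^{-1}(j)$. Let $\gamma_n$ be the supremum of $|\operatorname{Cov}_{\mu_a}(f,g)|$ over matrices with entries in $[-1,1]$ and variables $f,g$ of two distinct lines. We prove that
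\begin{equation}\label{eq:gamma}
\gamma_n\le32/n.
\end{equation}

Suppose that $a$ and $a'$ differ in one line only, and that $f$ is a variable of another line. The sum $\sum_i(a'-a)_{i,\pi(i)}$ is twice a variable of the first line. Differentiating along the segment from $a$ to $a'$ gives
\begin{equation}\label{eq:infl}
|\mu_a(f)-\mu_{a'}(f)|\le2\theta\gamma_n.
\end{equation}

Now let $f,g$ be variables of distinct lines. After transposing the matrix if necessary, $g$ is a variable of a row $i$. Put $H(j)=\mu_a(f\,|\,\pi(i)=j)$. Let $j\ne j'$ be columns, neither of which is the line of $f$. The two conditional laws are the measures associated with two minors of size $n-1$. Identify column $j'$ of the first minor with column $j$ of the second; the minors then differ only in that column. The two versions of $f$ agree, except when $f$ belongs to a row that is matched to that column. This has probability at most $2/(n-1)$. By \eqref{eq:infl},
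\[
|H(j)-H(j')|\le2\theta\gamma_{n-1}+\frac4{n-1}.
\]
Let $J,J'$ be independent copies of $\pi(i)$ under $\mu_a$. The probability that one of them is the line of $f$ is at most $4/n$. Therefore
\[
|\operatorname{Cov}_{\mu_a}(f,g)|\le\E|H(J)-H(J')|\le\frac{\gamma_{n-1}}4+\frac{16}n .
\]
Since $\gamma_1=0$, induction gives \eqref{eq:gamma}.

\subsection{Proof of Lemma \ref{lm:swap}}

Fix all observations except the $i$th, and let $F(x,y)$ be the value of $\Lambda(\theta)$ when $X_i=(x,y)$. The derivative of $\Lambda(\theta)$ with respect to $a_{i,i}$ is $\theta(\mu_a(\pi(i)=i)-1/n)$. Setting $a_{i,i}$ to zero therefore changes $F$ by at most $\theta/n$.

After this modification, $x$ affects only row $i$ and $y$ affects only column $i$. Interpolate linearly between the rows given by $x$ and $x'$, and separately between the columns given by $y$ and $y'$. The mixed second derivative of $\Lambda(\theta)$ is $4\theta^2$ times the covariance of a row variable and a column variable. By \eqref{eq:gamma},
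\[
|F(x,y)+F(x',y')-F(x,y')-F(x',y)|\le\frac{4\theta}n+4\theta^2\gamma_n\le\frac{20\,\theta}n.
\]
Integrating over independent pairs $(x,y)$ and $(x',y')$ of law $P$ gives
\[
\Big|\int F\,dP-\int F\,d(P^1\otimes P^2)\Big|\le\frac{10\,\theta}n.
\]
Replacing the laws of the $n$ observations one at a time proves the lemma. \qed

\end{document}
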